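# Cross-Validation With Free Bandwidths in the Sufficient Dimension Reduction Model: Spectral Recovery and a Random-Matrix Law for the Selected Dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Leave-one-out cross-validation is widely used, without a penalty, to select the structural dimension $d$ of a regression. Its consistency proofs force every bandwidth to zero. For a Gaussian kernel and a fixed number $p$ of covariates, we describe the global minimizer when the dimension, basis, and bandwidths are all free. The minimizer is a positive semidefinite matrix whose rank is the selected dimension. For a smooth nondegenerate model with $d\ge1$ and a smooth, positive, light-tailed covariate density, exactly $d$ of its eigenvalues grow polynomially. Its spectrum therefore estimates $d$ and the central subspace consistently, with no tuning parameter or linearity condition. For normal covariates, $d<p$, and a tail condition on the conditional variance, its rank is inconsistent. The excess dimension converges in law to the number of positive eigenvalues of a Gaussian orthogonal ensemble of size $p-d$. In the same setting, a polynomially small penalty restores consistency if and only if it is of larger order than $1/n$. The leading eigenspace is nevertheless $\sqrt n$-consistent and asymptotically normal for every $d$.

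**KEYWORDS:** Bandwidth matrix; Central subspace; Cross-validation; Gaussian orthogonal ensemble; Metric learning; Structural dimension

## 1. Introduction

A basic question about the regression of a response $Y$ on covariates $X\in\mathbb R^p$ is how many linear combinations of $X$ matter, and which ones. The sufficient dimension reduction (SDR) model (Li 1991; Cook 1998) expresses the conditional distribution as

$$F_Y(y|x)=F(y,B_0^\top x),\tag{1.1}$$

where $F$ is unknown and $B_0$ is a $p\times d$ matrix with as few columns as possible. The column space $\mathcal S(B_0)$ is the central subspace (CS), and $d$ is the structural dimension.

In parametric regression, leave-one-out cross-validation selects too large a model with positive limiting probability (Shao 1993). Kernel regression has long been regarded as different. Cheng and Tong (1992) proved consistency for the order of a nonparametric autoregression, and Xia et al. (2002) and Wang and Xia (2008) used the same principle to determine $d$. Their common mechanism is that an extra index raises the order of the variance. For a single index, Härdle, Hall, and Ichimura (1993) showed that one criterion can choose both the direction and the bandwidth. Huang and Chiang (2016) joined these ideas and proposed minimizing one criterion over the dimension, basis, and bandwidths. The criterion is meant to choose the bandwidths, but their theory confines each of them to a window that shrinks to zero.

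Without such a window, an extra index can receive a large bandwidth and need not raise the order of the variance. For coordinatewise bandwidths, Hall, Racine, and Li (2004) and Hall, Li, and Racine (2007) showed that cross-validation smooths out irrelevant coordinates that are independent of the other variables. Ouyang, Li, and Racine (2009) found that an irrelevant discrete regressor is removed exactly with positive probability. Optimizing a full bandwidth matrix is known as metric learning (Weinberger and Tesauro 2007). In the closest earlier work, Conn and Li (2019) proved that a $K$-fold version has a prediction rate governed by $d$ rather than $p$. Chen et al. (2023) found that metric learning in kernel ridge regression can return exactly low-rank solutions. These results do not determine the rank, spectrum, or eigenvectors of the cross-validated bandwidth matrix.

This article studies all three for the Gaussian kernel. The findings, under assumptions stated in Section 3, are as follows.

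1. For smooth, positive, light-tailed covariate densities, $d$ eigenvalues of the global minimizer are of order $n^{2/(d+4)+o(1)}$ and the others are at most $n^{o(1)}$. Its spectrum yields consistent estimators of $d$ and the CS.
2. For normal covariates, the selected dimension is inconsistent. Its excess over $d$ has a limit law that depends only on $p-d$ and has mean $(p-d)/2$. As in a parametric model, a penalty of larger order than $1/n$ is needed.
3. For normal covariates, the leading eigenspace is $\sqrt n$-consistent and asymptotically normal. A second-order kernel suffices for every $d$.

Section 2 defines the estimators, and Section 3 states their asymptotic properties. Section 4 evaluates the limit law, and Section 5 discusses its scope. Technical lemmas and the proofs of the theorems are in Appendices A and B.

## 2. Estimation for the SDR Model

### 2.1. Background of the Criterion

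Let $(X_i,Y_i)$, $i=1,\dots,n$, be a random sample. Fix a probability measure $\nu$ on $\mathbb R$, such as the marginal law of $Y$, and regard $N_i=\mathbf 1(Y_i\le\cdot)$ as an element of $L^2=L^2(\nu)$. With $U=B_0^\top X$ and $g(u)=F(\cdot,u)$, model (1.1) gives $E[N|X]=g(U)$.

A Gaussian product kernel with a full-rank $p\times k$ basis $B$ and bandwidths $h_1,\dots,h_k$ is proportional to

$$K_A(x)=\exp(-x^\top Ax/2),\qquad A=B\,\mathrm{diag}(h_1^{-2},\dots,h_k^{-2})B^\top .$$

Choosing $(k,B,h)$ freely is thus the same as choosing a matrix $A\succeq0$, with $k=\operatorname{rank}A$. For $i\ne j$, put

$$K_{ij}=K_A(X_i-X_j),\qquad D_i=\sum_{j\ne i}K_{ij},\qquad w_{ij}=K_{ij}/D_i,$$

and set $w_{ii}=0$. The criterion is

$$\mathrm{CV}(A)=\frac1n\sum_{i=1}^n\Big\|N_i-\sum_jw_{ij}N_j\Big\|^2 .\tag{2.1}$$

This is criterion (2.8) of Huang and Chiang (2016) with a Gaussian kernel, an unrestricted basis, and a fixed integrating measure.

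### 2.2. Cross-Validation Estimation

Let $\widehat A$ be any minimizer of (2.1) over all $A\succeq0$. The dimension selected by cross-validation is $\widehat d=\operatorname{rank}\widehat A$. Define the profile

$$\mathrm{CV}_k=\inf\{\mathrm{CV}(A):A\succeq0,\ \operatorname{rank}A\le k\}.$$

By continuity, the infimum over rank exactly $k$ is the same. The forward rule $\widehat d_F$ is the first $k$ with $\mathrm{CV}_{k+1}\ge\mathrm{CV}_k$, or $p$ if there is none. For a penalty $\pi_n\ge0$, let $\widehat d_\pi$ be the smallest minimizer of $\mathrm{CV}_k+k\pi_n$.

### 2.3. Spectral Estimation

Let $\widehat\Sigma$ be the sample covariance matrix of $X$. We propose the following use of the same minimizer.

*Step 1.* Compute the eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of $\widehat A\widehat\Sigma$, and set $\lambda_{p+1}=0$.

*Step 2.* Let $\widetilde d$ maximize $(1+\lambda_k)/(1+\lambda_{k+1})$ over $1\le k\le p$.

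*Step 3.* Let $\widetilde{\mathcal S}$ be the span of the leading $\widetilde d$ eigenvectors of $\widehat A\widehat\Sigma$.

## 3. Asymptotic Properties

### 3.1. Notations and Assumptions

Throughout, $p$ and the distribution of $(X,Y)$ are fixed, $d\ge1$, and $q=p-d$. All the procedures above are affine equivariant. We may therefore take $E[X]=0$, $\operatorname{cov}(X)=I_p$, and $B_0=(I_d,0)^\top$, so that $X=(U,V)$.

Let $\varepsilon=N-g(U)$, and let $\Gamma(u)$ be its covariance operator given $U=u$. Its trace is

$$\sigma^2(u)=\int F(y,u)\{1-F(y,u)\}\,d\nu(y).$$

Write $\partial g(u):\mathbb R^d\to L^2$ for the derivative, $\partial g^*$ for its adjoint, and $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm. Define

$$\Lambda(R)=\int_{\|u\|\le R}\sigma^2(u)\,du,\qquad \Lambda_2(R)=\int_{\|u\|\le R}\|\Gamma(u)\|_F^2\,du .$$

The letters $c$ and $C$ denote positive constants that may change between occurrences. We use the following conditions.

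**A1.** The map $g$ has three continuous derivatives of at most polynomial growth. No $a\ne0$ satisfies $\partial g(u)a=0$ for all $u$. Also, $\sigma^2(u)\ge\exp\{-C(1+\|u\|)^C\}$.

**A2.** $X$ has a continuous density $f$ with $0<f(x)\le Ce^{-c\|x\|^2}$. The density $f_U$ of $U$ is continuously differentiable, and $\nabla\log f_U$ has at most polynomial growth.

**A3.** $\lim_{\eta\downarrow0}\limsup_{R\to\infty}\Lambda((1+\eta)R)/\Lambda(R)=1$ and $\liminf_{R\to\infty}\Lambda_2(R)/\Lambda(R)>0$.

When $\nu$ has full support, the second part of A1 says only that no index in (1.1) is redundant. Assumption A2 allows nonlinear dependence among the covariates and includes all finite mixtures of nonsingular normal laws.

Assumption A3 holds if $\sigma^2$ is Lebesgue integrable. It also holds if $\sigma^2$ is bounded away from zero. In that case $\|\Gamma\|_F$ is bounded away from zero too, because $N$ takes values in a compact subset of $L^2$.

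### 3.2. Consistency and Limiting Distributions

Let $P_{\mathcal S}$ denote the orthogonal projection onto $\mathcal S$.

**Theorem 1.** Under A1 and A2, $\widehat A$ exists with probability tending to one, and

$$\frac{\log(1+\lambda_k)}{\log n}\xrightarrow{p}\begin{cases}2/(d+4),&k\le d,\\0,&k>d.\end{cases}$$

Consequently, $P(\widetilde d=d)\to1$. Moreover, $\|P_{\widetilde{\mathcal S}}-P_{\mathcal S(B_0)}\|=O_p(n^{-1/(d+4)+\epsilon})$ for every $\epsilon>0$.

*Proof.* See Appendix B. □

For normal covariates the description can be made exact. Put

$$R_n^2=\frac{8\log n}{d+4},\qquad h=\Big\{\frac{\Lambda(R_n)}n\Big\}^{1/(d+4)},\qquad\gamma_n=(nh^4)^{-1/2}.$$

Let $M=E[\partial g^*\partial g]$ and $\Omega=E[\partial g^*\Gamma\,\partial g]$. For a $d\times d$ matrix $S\succ0$, define

$$L_Sg(u)=\tfrac12\sum_{k,l}S_{kl}\partial_{kl}g(u)-\partial g(u)Su,\qquad v(S)=(4\pi)^{-d/2}(\det S)^{-1/2}.$$

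Integration by parts gives

$$\int\langle L_Sg,g\rangle e^{-\|u\|^2}du=-\tfrac12\int\operatorname{tr}(S\,\partial g^*\partial g)\,e^{-\|u\|^2}du.$$

By A1, it follows that $E\|L_Sg(U)\|^2\ge c\|S\|^2$ for all $S\succeq0$. Hence $E\|L_Sg(U)\|^2+v(S)$ is coercive and strictly convex. Let $S_*$ be its minimizer, and put $v_*=v(S_*)$.

Finally, let $G$ be a $q\times q$ matrix from the Gaussian orthogonal ensemble. It is symmetric, with independent centered normal entries of variance 2 on the diagonal and 1 above it. Its eigenvalues are $\mu_1>\dots>\mu_q$, and $\mu^+=\max(\mu,0)$.

**Theorem 2.** Suppose that $X$ is nonsingular normal, $d<p$, and A1 and A3 hold. Then:

(a) $\widehat d-d\xrightarrow{d}\#\{j:\mu_j>0\}$.

(b) There are random variables $a_n=O_p(1)$, with $P(a_n\ge c)\to1$, such that

$$\frac{3v_*}{a_n\gamma_n}(\lambda_{d+1},\dots,\lambda_p)\xrightarrow{d}(\mu_1^+,\dots,\mu_q^+).$$

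Also, $h^2(\lambda_1,\dots,\lambda_d)$ converges in probability to the ordered eigenvalues of $S_*^{-1}$.

(c) With probability tending to one, $\widetilde{\mathcal S}$ is spanned by $(I_d,\widetilde\Theta^\top)^\top$ for a $q\times d$ matrix $\widetilde\Theta$. The matrix $\sqrt n\,\widetilde\Theta$ converges in law to one with independent $N(0,M^{-1}\Omega M^{-1})$ rows.

For $\nu=F_Y$, the covariance in (c) is the normal-covariate case of the one that Huang and Chiang (2016) obtain with $d$ known and a kernel of order above $\max\{d/2+1,2\}$. The spurious directions thus leave the first-order accuracy of the leading eigenspace unchanged. The next theorem measures how much they lower the criterion.

**Theorem 3.** Under the assumptions of Theorem 2:

(a) Jointly for $j=1,\dots,q$,

$$\frac{6v_*n}{a_n^2}\,(\mathrm{CV}_{d+j-1}-\mathrm{CV}_{d+j})\xrightarrow{d}(\mu_j^+)^2 .$$

(b) $\limsup_nP(\widehat d_F=d)\le P(\mu_1<0)$.

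(c) If $\pi_n\le n^{-c}$ for some $c>0$, then $P(\widehat d_\pi=d)\to1$ if and only if $n\pi_n\to\infty$.

*Proofs of Theorems 2 and 3.* See Appendix B. □

## 4. Illustrations

By Theorem 2, the probability of selecting the true dimension tends to the probability that $G$ is negative definite. This is known exactly (Bhargava et al. 2016).

| $p-d$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\lim P(\widehat d=d)$ | 0.500 | 0.146 | 0.025 | 0.002 |

For large $q$, it is $3^{-q^2(1+o(1))/4}$ (Dean and Majumdar 2006). Since $G$ and $-G$ have the same law, $E[\widehat d\,]\to(p+d)/2$.

As an example, take model M3 of Huang and Chiang (2016), $Y=\cos(2X_1)-\cos X_2+e$, with normal error and ten normal covariates. With $\nu=F_Y$, A1 holds and $\sigma^2$ is bounded away from zero. The structural dimension is 2, and $\widetilde d$ converges to 2, but $E[\widehat d\,]\to6$.

## 5. Concluding Remarks and Discussion

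With free bandwidths, a spurious direction is a parameter on the boundary of a cone and improves the criterion by order $1/n$. The limit is of the type introduced by Chernoff (1954). Positive parts of Gaussian matrices also arise in one-sided tests for covariance matrices (Kuriki 1993). The work here lies in reducing a global nonparametric minimization, without trimming, to such a limit.

Our results do not contradict consistency theorems that impose a shrinking bandwidth window. They show that the window acts as a penalty and cannot in general be removed. Either an explicit penalty or the spectral rule can replace it.

Several questions remain. We have not determined the law of $\widehat d$ for nonnormal covariates, where a spurious direction can change the leading bias. Higher-order kernels and growing $p$ are not covered. The theorems concern global minimizers of a nonconvex criterion and give no guarantee for a local search.

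## Appendix A. Technical Lemmas

We abbreviate "with probability tending to one" as whp. For scalar bounds, $a\prec b$ or $a=O_\prec(b)$ means that, for each $\epsilon>0$, whp $\|a\|\le n^\epsilon b$ simultaneously over the indices and parameters concerned. We work on the event $\max_i\|X_i\|^2\le C\log n$. On this range, $g$, $\sigma^2$, and $\Gamma$ have Lipschitz constants $\prec1$. For $\Gamma$, this follows from its kernel $F(y\wedge y',u)-F(y,u)F(y',u)$.

Except in Lemma 2, concentration bounds are applied on parameter sets of polynomial diameter, to quantities with polynomial Lipschitz constants. A bound whose failure probability is smaller than every power of $n$ then holds uniformly, by a grid of polynomial size. We use this without further comment.

Write $m_i=g(U_i)$, $\sigma_i^2=\sigma^2(U_i)$, $W=(w_{ij})$, $s_i=\max_jw_{ij}$, and

$$b_i=\sum_jw_{ij}(m_j-m_i),\qquad\mathcal B=\frac1n\sum_i\|b_i\|^2,\qquad\mathcal V=\frac1n\sum_{i,j}w_{ij}^2\sigma_j^2 .$$

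Also put

$$\widehat\sigma^2=\frac1n\sum_i\|\varepsilon_i\|^2,\qquad\Psi=(I+A)^{-1},\qquad J=\det(I+A)^{1/2},\qquad\tau=\operatorname{tr}(B_0^\top\Psi B_0).$$

### A.1. Bounds Over All Bandwidth Matrices

This subsection assumes A1 and A2.

**Lemma 1.** For every $A\succeq0$ and every configuration of points:

(a) $\sum_iw_{ij}\le C$, where $C$ depends only on $p$. Hence the operator norm of $W$ is bounded.

(b) Partition the points into cells of bounded diameter in the seminorm $(x^\top Ax)^{1/2}$. If the cell of $X_i$ contains $n_i$ points, then $s_i\le C/n_i$.

(c) The function $t\mapsto\sum_jw_{ij}(tA)^2$ is nondecreasing for $t\ge0$.

*Proof.* If $n_i\ge2$, then $D_i\ge cn_i$ and so $w_{ij}\le CK_{ij}/n_i$. This proves (b), the case $n_i=1$ being trivial.

For (a), put $x_i=A^{1/2}(X_i-X_j)$ and use unit cubes as cells. A cube with at least two points contributes at most $C\sup e^{-\|x\|^2/2}$, with the supremum over the cube. This is summable. Only boundedly many singleton cubes meet the unit ball.

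For the other singletons we adapt the cone argument of Stone (1977). Cover $\mathbb R^p$ by finitely many cones within which $x^\top x'\ge\frac34\|x\|\|x'\|$. In one cone, let $x_k$ be a shortest point of norm at least one. Every other such point satisfies $\|x_i-x_k\|^2\le\|x_i\|^2-\|x_i\|/2$. Thus $w_{ij}\le K_{ij}/K_{ik}\le e^{-\|x_i\|/4}$, which is summable over cubes.

For (c), the function $z(t)=\log\sum_jK_{ij}^t$ is convex, so $z(2t)-2z(t)$ is nondecreasing. □

Conditionally on the covariates, the $\varepsilon_j$ are independent, centered, and bounded. Let the scalars $a_j,a_{jk}$ and the elements $z_j\in L^2$ depend only on the covariates. Burkholder's inequality, applied twice for the double sum, bounds all conditional moments and gives

$$\begin{gathered}\sum_ja_j\varepsilon_j\prec\Big(\sum_ja_j^2\Big)^{1/2},\qquad\sum_j\langle z_j,\varepsilon_j\rangle\prec\Big(\sum_j\|z_j\|^2\Big)^{1/2},\\ \sum_{j,k}a_{jk}\langle\varepsilon_j,\varepsilon_k\rangle-\sum_ja_{jj}\sigma_j^2\prec\Big(\sum_{j,k}a_{jk}^2\Big)^{1/2}.\end{gathered}\tag{A.1}$$

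These hold simultaneously for polynomially many choices of coefficients.

**Lemma 2.** Uniformly over $A\succeq0$,

$$\mathrm{CV}-\widehat\sigma^2-\mathcal B-\mathcal V\prec n^{-1}(n\mathcal B+\|W\|_F^2)^{1/2}.$$

*Proof.* We have

$$n(\mathrm{CV}-\widehat\sigma^2-\mathcal B)=-2\langle b,(I-W)\varepsilon\rangle+\langle\varepsilon,(W^\top W-W-W^\top)\varepsilon\rangle .$$

For fixed $A$, the claim follows from (A.1) and Lemma 1(a).

For uniformity, consider the affine functions $A\mapsto\log(K_{ij}/K_{ik})-ln^{-4}$, for all $i,j,k$ and integers $|l|\le n^5$. There are polynomially many of them on a space of fixed dimension, so they have polynomially many sign patterns. Two matrices with the same pattern give rows of $W$ that differ by $O(n^{-4})$ in $\ell^1$. Since $\|W\|_F\ge1$, it suffices to treat one matrix per pattern. □

We also need a local averaging bound. Suppose that $t\to0$ polynomially and that, for each small $\epsilon>0$, $K_A(x-x')\le\exp(-n^\epsilon)$ whenever $\|x\|,\|x'\|\le\log n$ and $\|u-u'\|>n^\epsilon t$. Let $\bar D_i=E[D_i|X_i]$. Let $E_i$ denote expectation under the density proportional to $K_A(X_i-x)f(x)$. If $\|\phi(x,x')\|$ is at most $\|u-u'\|^k$ times a polynomial, Bernstein's inequality in Hilbert space (Pinelis 1994) gives

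$$\frac{D_i}{\bar D_i}-1\prec\bar D_i^{-1/2},\qquad\sum_jw_{ij}\phi(X_i,X_j)-E_i\phi(X_i,X)\prec t^k\bar D_i^{-1/2}\tag{A.2}$$

for all rows with $\bar D_i\ge n^c$.

**Lemma 3.** Let $h_0=n^{-1/(d+4)}$.

(a) Uniformly over $A\succeq0$, $\|W\|_F^2\le\sum_is_i\prec\min(J,n)\prec n\mathcal V$.

(b) Whp, $\mathcal B\ge c\tau^2$ for all $A$ with $J\le n/\log^2n$.

(c) At $A_0=h_0^{-2}B_0B_0^\top$, we have $\mathcal B+\mathcal V\prec h_0^4$.

*Proof.* (a) Use boxes aligned with the eigenvectors of $A$, with side $(1+a)^{-1/2}$ for eigenvalue $a$. A ball of radius $R\ge1$ meets at most $CR^pJ$ boxes. Since $\sum_i1/n_i$ counts occupied boxes, Lemma 1(b) gives the upper bound on $\sum_i s_i$.

The Gaussian envelope in A2 gives $\sup_xE[K_A(x-X)]\le C/J$. By Bernstein's inequality, whp

$$\max_iD_i\le C(n/J+\log n)\quad\text{for all }A\text{ with }J\le n.\tag{A.3}$$

A fixed ball contains at least $n/2$ points whp. If $J\le c_1n$ with $c_1$ small, the Cauchy–Schwarz inequality shows that at least $cn^2/J$ pairs of those points share a box. By (A.3), these pairs contribute at least $cJ/\log^2n$ to $\|W\|_F^2$. Their $\sigma_j^2$ are bounded below.

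If $J>c_1n$, scale $A$ down until $J=c_1n$. Lemma 1(c) then gives $\|W\|_F^2\ge cn/\log^2n$ for the original $A$. There are $o_p(n/\log^2n)$ columns with $\|X_j\|>\log\log n$, and each contributes at most $C$. On the other columns, $\sigma_j^2\ge n^{-o(1)}$ by A1.

(b) Symmetry of $K_{ij}$ and (A.3) give

$$\tfrac12\sum_{i\ne j}K_{ij}\|m_i-m_j\|^2=-\sum_iD_i\langle b_i,m_i\rangle\le Cn^2J^{-1}\mathcal B^{1/2}.$$

The left side is at least $(\tau/2)\sum_{i\ne j}k_{ij}$, where $k_{ij}=K_{ij}\min(1,\|m_i-m_j\|^2/\tau)$. Suppose that $E[k_{12}]\ge c/J$. The exponential bound for U-statistics (Hoeffding 1963, Section 5) then gives $\sum k_{ij}\ge cn^2/J$, except with probability $e^{-cn/J}$, and (b) follows.

To bound the mean, let $\xi\sim N(0,I_p)$ be independent of $X$. Since $K_A\ge K_{I+A}$,

$$J\,E[k_{12}]\ge c\,E\Big[f(X+\Psi^{1/2}\xi)\min\Big\{1,\frac{\|g(U+B_0^\top\Psi^{1/2}\xi)-g(U)\|^2}{\tau}\Big\}\Big].$$

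Any sequence of matrices has a subsequence along which $\Psi$, $\tau$, and $\tau^{-1/2}B_0^\top\Psi^{1/2}$ converge. The last limit, $\Xi$, has Frobenius norm one. The quotient converges to $\|g(U+\tau_\infty^{1/2}\Xi\xi)-g(U)\|^2/\tau_\infty$, or to $\|\partial g(U)\Xi\xi\|^2$ if $\tau_\infty=0$. If this limit vanished almost surely, $g$ would be constant along the range of $\Xi$, contrary to A1. Fatou's lemma gives the required uniform bound.

(c) Here $\bar D_i\ge cnh_0^df_U(U_i)$. Taylor expansion and A2 give $E_ig(U)-m_i\prec h_0^2$. Use (A.2) when $\bar D_i\ge n^\epsilon$ and $\|b_i\|\le1$ otherwise. This yields $\|b_i\|^2\prec h_0^4+\bar D_i^{-1}$. Since $n^{-1}\sum_i1/f_U(U_i)\prec1$, we obtain $\mathcal B\prec h_0^4$. Part (a) bounds $\mathcal V$. □

### A.2. Local Expansions for Normal Covariates

From now on, the assumptions of Theorem 2 hold. Note that $h=h_0n^{o(1)}$ and $nh^4=\Lambda(R_n)h^{-d}$. A quantity is called *negligible* if whp it is uniformly at most $n^{-c}h^{-d}$ for some $c>0$.

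Every $A\succeq0$ with a nonsingular upper left $d\times d$ block has a unique representation

$$x^\top Ax=(u+\Theta^\top v)^\top H^{-1}(u+\Theta^\top v)+v^\top Qv,\qquad H=h^2S,\quad\Theta=h^2T,$$

with $S\succ0$ and $Q\succeq0$. We identify $A$ with $(S,T,Q)$. Then $\operatorname{rank}A=d+\operatorname{rank}Q$, and block inversion gives

$$\begin{gathered}\Psi_{22}=\{I+Q+\Theta(I+H)^{-1}\Theta^\top\}^{-1},\qquad\Psi_{12}=-(I+H)^{-1}\Theta^\top\Psi_{22},\\ \Psi_{11}=H(I+H)^{-1}+(I+H)^{-1}\Theta^\top\Psi_{22}\Theta(I+H)^{-1},\\ J^2=\det(I+H^{-1})/\det\Psi_{22}.\end{gathered}\tag{A.4}$$

Gaussian integration gives

$$\bar D_i=(n-1)J^{-1}e^{-X_i^\top(I-\Psi)X_i/2},\qquad X\sim N(X_i-\Psi X_i,\Psi)\ \text{ under }E_i .\tag{A.5}$$

Fix a sequence $L_n\to\infty$ with $L_n=n^{o(1)}$. Let $\mathcal N$ be the set on which $\|S\|$, $\|S^{-1}\|$, $\|Q\|$, and $h\|T\|$ are at most $L_n$. On $\mathcal N$, (A.2) applies with $t=h$, and $\sum_is_i\prec h^{-d}$. Let $\mathcal K$ be a small closed ball around $S_*$.

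Because the criterion is untrimmed, rows in the tails of the design need separate bounds. We record three.

*Isolated rows.* Let $\Delta_i=\min_{j\ne i}\|U_i-U_j\|$. Comparison with the nearest neighbor shows that, on $\mathcal N$, $w_{ij}\le\exp(-n^\epsilon)$ if $\|U_i-U_j\|>n^\epsilon(h+\Delta_i)$. Such pairs can be ignored. Call row $i$ isolated if $\Delta_i>h^{1/2}$. By packing, there are $O_\prec(h^{-d/2})$ isolated rows. In every other row, the remaining pairs have $\|U_i-U_j\|\prec h^{1/2}$. In particular,

$$\sum_{i,j}w_{ij}^2\big(|\sigma_i^2-\sigma_j^2|+\|m_i-m_j\|^2\big)\quad\text{is negligible}.\tag{A.6}$$

*Inner and outer rows.* Call row $i$ inner if $\|X_i\|^2\le\frac78R_n^2$, and outer otherwise. There are $O_\prec(h^{-d-1/2})$ outer rows. By (A.5), inner rows satisfy $\bar D_i^{-1}\prec h^{1/2}$ and $\sum_{\rm inner}\bar D_i^{-1}\prec h^{-d}$.

*Core rows.* For $\eta\in(0,1)$, call row $i$ core if $\|U_i\|\le(1-\eta)R_n$. Partition $\mathbb R^d$ into cubes of side $h$, and let $n_i$ count the $U_j$ in the cube of $U_i$. For $\|U_i\|\le CR_n$, the binomial distribution gives

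$$E[n_i^{-k}|U_i]\le C_k\{nh^df_U(U_i)\}^{-k}.\tag{A.7}$$

The sum of $\sigma_i^2/n_i$ over $a<\|U_i\|\le b$ therefore has mean at most $Ch^{-d}\{\Lambda(b)-\Lambda(a)\}$. The number of rows with $\|U_i\|>(1+\eta)R_n$ is negligible. Assumption A3 implies $\Lambda(CR)=O(\Lambda(R))$, and it gives

$$\sum_i\frac{\sigma_i^2}{n_i}=O_p(nh^4),\qquad\frac1{nh^4}\sum_{\text{not core}}\frac{\sigma_i^2}{n_i}\xrightarrow{p}0\quad\text{as }n\to\infty\text{ and then }\eta\downarrow0.\tag{A.8}$$

**Lemma 4.** Define

$$\beta(x)=L_Sg(u)+\partial g(u)T^\top(I+Q)^{-1}v,\qquad\rho(Q)=\frac{\det(I+Q)}{\det(I+2Q)^{1/2}},$$

$$\mathfrak b(S,T,Q)=E\|\beta(X)\|^2=E\|L_Sg(U)\|^2+\operatorname{tr}\{(I+Q)^{-2}TMT^\top\}.$$

The following hold uniformly on $\mathcal N$.

(a) The quantity $\sum_i\|b_i-h^2\beta(X_i)\|^2/(1+\|T\|^2)$ is negligible, and whp $|h^{-4}\mathcal B-\mathfrak b|\le n^{-c}(1+\|T\|^2)$.

(b) $\mathcal V\ge\{1-o_p(1)\}h^4v(S)\rho(Q)$. Moreover, $\mathcal V(S,0,0)=\{1+o_p(1)\}h^4v(S)$ uniformly on $\mathcal K$.

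*Proof.* (a) By (A.4),

$$\Psi_{11}=H+O_\prec(h^4+\|\Theta\|^2),\qquad\Psi_{12}=-\Theta^\top(I+Q)^{-1}+O_\prec(h^2\|\Theta\|).$$

Taylor expansion under (A.5), together with (A.2), gives for inner rows

$$b_i-h^2\beta(X_i)\prec h^3(1+\|T\|)+h\bar D_i^{-1/2}.$$

An outer row that is not isolated has $\|b_i\|^2\prec h$, and an isolated row has $\|b_i\|\le1$. Summing proves the first claim. For the second, $n^{-1}\sum_i\|\beta(X_i)\|^2$ is a quadratic form in $(S,(I+Q)^{-1}T)$. Its finitely many coefficients are sample means, which converge at rate $n^{-1/2}$.

(b) Apply (A.2) and (A.5) to $A$ and $2A$. For core rows with $\|V_i\|\le k$, where $k$ is fixed,

$$\sum_jw_{ij}^2=\{1+o_p(1)\}\frac{J(A)^2}{nJ(2A)}\exp\{X_i^\top\chi(A)X_i\},$$

where $\chi(A)=I/2-\Psi(A)+\Psi(2A)/2=A^2(I+A)^{-1}(I+2A)^{-1}\succeq0$. Since $\Psi_{11}$ and $\Psi_{12}$ are $O_\prec(h)$, the exponent is at least $\|U_i\|^2/2-o_p(1)$. By (A.4),

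$$\sum_jw_{ij}^2\ge\{1-o_p(1)\}\frac{v(S)\rho(Q)}{nh^df_U(U_i)}.\tag{A.9}$$

When $T=0$ and $Q=0$, this is an asymptotic equality on all core rows. Chebyshev's inequality gives

$$\frac1n\sum_{\rm core}\frac{\sigma_i^2\mathbf 1(\|V_i\|\le k)}{f_U(U_i)}=\{1+o_p(1)\}\Lambda((1-\eta)R_n)P(\|V\|\le k),$$

also for $k=\infty$. Use (A.6), and let $k\to\infty$ and $\eta\downarrow0$. This proves the lower bound. At $(S,0,0)$, Lemma 1(b) and (A.8) bound the remaining rows. □

Let $\delta_n\to0$ with $\delta_n\ge1/\log n$, and put

$$\mathcal U=\{(S,T,Q):\|S-S_*\|,\|T\|,\|Q\|\le\delta_n,\ Q\succeq0\}.$$

**Lemma 5.** Uniformly on $\mathcal U$, the Hessian of $h^{-4}\mathrm{CV}$ with respect to $(T,Q)$ converges in probability to the Hessian of $\operatorname{tr}(TMT^\top)+\frac32v_*\operatorname{tr}(Q^2)$.

*Proof.* Put $\mathcal V^\circ=n^{-1}\sum_i\sigma_i^2\sum_jw_{ij}(S,0,Q)^2$. Let $\bar{\mathcal V}(S,Q)$ be its expectation over $V_1,\dots,V_n$. In this proof, $w_{ij}$ and $s_i$ without arguments are evaluated at $(S,0,0)$, where they do not depend on the $V_i$.

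*Step 1: approximation of the criterion.* In a row that is not isolated, setting $T=0$ changes each relevant $\log K_{ij}$ by $O_\prec(h^{1/2})$. With (A.6), this shows that $n(\mathcal V-\mathcal V^\circ)$ is negligible.

On the convex set $\max_i\|V_i\|^2\le C\log n$, we have $w_{ij}(S,0,Q)\le n^{o(1)}w_{ij}$. The derivative of $\sum_jw_{ij}(S,0,Q)^2$ with respect to $V_k$ is then $O_\prec(s_i\{\mathbf 1(k=i)+w_{ik}\})$. By Lemma 1(a), $n\mathcal V^\circ$ has Lipschitz constant $\prec(\sum_is_i^2)^{1/2}\prec h^{-d/2}$ on that set.

Extend it to a Lipschitz function with values in $[0,n]$. For large $C$, this changes its mean by $o(1)$. Gaussian concentration shows that $n(\mathcal V^\circ-\bar{\mathcal V})$ is negligible. By Lemmas 2 and 4(a), the remainder

$$\mathcal R=\mathrm{CV}-\widehat\sigma^2-h^4\mathfrak b-\bar{\mathcal V}$$

satisfies $\sup_{\mathcal U}|\mathcal R|\le n^{-c}h^4$ whp.

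*Step 2: derivatives of $\bar{\mathcal V}$.* Jensen's inequality gives

$$w_{ij}(S,0,Q)\le w_{ij}\exp\Big(\delta_n\sum_kw_{ik}\|V_i-V_k\|^2\Big).$$

By convexity, each fixed moment of the exponential factor is bounded for large $n$. Differentiation in $Q$ only introduces polynomials in the $V_i-V_j$ and their weighted averages. By Hölder's inequality, each derivative of $\bar{\mathcal V}$ of fixed order is at most $C\bar{\mathcal V}(S,0)=O_p(h^4)$.

Given $V_i$, the variables $-(V_i-V_j)^\top Q(V_i-V_j)/2$, $j\ne i$, are iid with variance $\frac12\operatorname{tr}(Q^2)+\|QV_i\|^2$. Expanding the normalized weights shows that the quadratic Taylor term of $E_V\sum_jw_{ij}(S,0,Q)^2$ at $Q=0$ is

$$\tfrac32\operatorname{tr}(Q^2)\Big\{\sum_jw_{ij}^2+3\Big(\sum_jw_{ij}^2\Big)^2-4\sum_jw_{ij}^3\Big\}.$$

The last two terms in braces are $O(s_i\sum_jw_{ij}^2)$, and $s_i\to0$ uniformly on core rows. By (A.8), Lemma 4(b), and the bound on third derivatives, the Hessian of $h^{-4}\bar{\mathcal V}$ converges uniformly to that of $\frac32v_*\operatorname{tr}(Q^2)$. The Hessian of $\mathfrak b$ converges to that of $\operatorname{tr}(TMT^\top)$.

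*Step 3: derivatives of the remainder.* Every $(T,Q)$-derivative of $\log K_{ij}$ is $\prec1$. The same is therefore true of every derivative of $\mathcal R$ of fixed order. For $t\le\delta_n$, each point of the $(T,Q)$-domain lies in a copy of that domain scaled by $t/\delta_n$ and contained in it. Taylor's theorem and equivalence of norms on polynomials then give

$$\sup\|\nabla^2\mathcal R\|\le C_k\big(t^{-2}\sup|\mathcal R|+t^{k-2}\sup\|\nabla^k\mathcal R\|\big).$$

With $t=n^{-c/3}$ and $k$ large, the right side is $o_p(h^4)$. □

**Lemma 6.** Let $Z_n=n^{-1/2}\sum_iV_i\{\partial g(U_i)^*\varepsilon_i\}^\top$. There are matrices $G_n\xrightarrow{d}G$ and variables $a_n=O_p(1)$, with $a_n\ge c$ whp, such that

$$h^{-4}\nabla_T\mathrm{CV}(S,0,0)=-\gamma_n\{2Z_n+o_p(1)\},\qquad h^{-4}\nabla_Q\mathrm{CV}(S,0,0)=-\gamma_n\{a_nG_n+o_p(1)\},$$

uniformly for $\|S-S_*\|\le\delta_n$.

*Proof.* At $(S,0,0)$ with $S\in\mathcal K$, put

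$$\widehat m_i=\sum_jw_{ij}N_j,\qquad e_i=\widehat m_i-m_i=b_i+(W\varepsilon)_i,\qquad c_{ij}=w_{ij}\langle N_i-\widehat m_i,N_j-\widehat m_i\rangle .$$

These depend only on $\mathcal D=\{(U_i,Y_i)\}$, which is independent of the $n\times q$ matrix $\mathbf V$ with rows $V_i^\top$. We have $\sum_jc_{ij}=0$, $|c_{ij}|\le w_{ij}$, and $\sum_i\|e_i\|^2\prec h^{-d}$. Also,

$$c_{ij}=w_{ij}\{\langle\varepsilon_i,\varepsilon_j\rangle+\langle\varepsilon_i,m_j-m_i\rangle+\zeta_{ij}\},\qquad\zeta_{ij}=-\langle e_i,\varepsilon_i+N_j-\widehat m_i\rangle .\tag{A.10}$$

Differentiating (2.1) gives $n\nabla\mathrm{CV}=-2\sum_{i,j}c_{ij}\nabla\log K_{ij}$. Hence

$$n\nabla_T\mathrm{CV}=2\sum_iV_iy_i^\top,\qquad y_i=S^{-1}\sum_j(c_{ij}+c_{ji})(U_i-U_j),$$

$$n\nabla_Q\mathrm{CV}=\mathbf V^\top\Phi(S)\mathbf V,\qquad\Phi_{jj}=\sum_ic_{ij},\qquad\Phi_{ij}=-c_{ij}-c_{ji}\quad(i\ne j).$$

The matrix $\Phi$ has trace zero. By Lemma 1(a), its operator norm is bounded.

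*Step 1: the gradient in $T$.* We claim that $\sum_i\|y_i+h^2\partial g(U_i)^*\varepsilon_i\|^2$ is negligible. Coefficients from isolated rows contribute $O_\prec(h^{-d/2})$ by Lemma 1(a). In the other rows, insert (A.10) and use $\|U_i-U_j\|\prec h^{1/2}$.

The $\zeta$ terms contribute $O_\prec(h\sum_i\|e_i\|^2)$. Given $\varepsilon_i$, the terms $w_{ij}\langle\varepsilon_i,\varepsilon_j\rangle$ and $w_{ji}\langle\varepsilon_j,\varepsilon_i+m_i-m_j\rangle$ are centered and independent over $j$. By (A.1), they contribute $O_\prec(h\|W\|_F^2)$. What remains of $y_i$ is

$$-S^{-1}\sum_jw_{ij}\langle\varepsilon_i,m_j-m_i\rangle(U_j-U_i).$$

On inner rows, (A.2) and (A.5) show that this equals $-h^2\partial g(U_i)^*\varepsilon_i+O_\prec(h^{9/4})$. On outer rows that are not isolated, it is $O_\prec(h)$. This proves the claim. Conditional normality given $\mathcal D$ now yields the first expansion.

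*Step 2: upper bounds for $\Phi$.* Let primes denote evaluation at $S'\in\mathcal K$, and set $\delta=\|S-S'\|$. Put

$$t_i=\sum_j|w_{ij}-w'_{ij}|,\qquad\kappa_i=\sigma_i^2/n_i+h^4(1+\|U_i\|)^C.$$

By (A.8), $\sum_i\kappa_i=O_p(nh^4)$. In this step, $\lesssim$ allows a constant factor and a negligible additive term.

Lemma 1(b) gives $\sum_j(w_{ij}-w'_{ij})^2\le Ct_i/n_i$. By (A.1), each quadratic form in $\varepsilon$ arising below differs from its conditional mean by $O_\prec(h^{-d/2})$. Together with (A.6) and Lemma 4(a), this gives

$$\|(W-W')^\top\varepsilon\|^2+\|e-e'\|^2+\sum_it_i\Big(\|e_i\|^2+\frac{\|\varepsilon_i\|^2}{n_i}\Big)\lesssim\sum_i(t_i+\delta^2)\kappa_i .\tag{A.11}$$

The off-diagonal entries of $\Phi-\Phi'$ are controlled by

$$|c_{ij}-c'_{ij}|\le|w_{ij}-w'_{ij}|(\|\varepsilon_i\|+\|e_i\|)+2w'_{ij}\|e_i-e'_i\|.$$

For the diagonal entries, sum (A.10) over $i$. The first sum is $\langle(W^\top\varepsilon)_j,\varepsilon_j\rangle$. The second has a negligible sum of squares over $j$, by (A.1) and (A.6). For the third, the Cauchy–Schwarz inequality and Lemma 1(a) give

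$$\sum_j\Big\{\sum_i(w_{ij}\zeta_{ij}-w'_{ij}\zeta'_{ij})\Big\}^2\le C\sum_it_i\|e_i\|^2+C\|e-e'\|^2 .$$

Thus (A.11) implies

$$\|\Phi-\Phi'\|_F^2\lesssim\sum_i(t_i+\delta^2)\kappa_i.\tag{A.12}$$

The same estimates without differencing, with $t_i$ replaced by one, give $\|\Phi\|_F^2=O_p(nh^4)$.

*Step 3: equicontinuity in $S$.* Along the segment from $S$ to $S'$, the derivative of row $i$ of $W$ has $\ell^1$ norm at most

$$C\delta\sum_jw_{ij}\log K_{ij}^{-1/2}\le C\delta\log\Big(\sum_jK_{ij}^{1/2}\Big/D_i\Big),$$

by Jensen's inequality. The numerator is at most $D_i^+=\sum_{j\ne i}\exp(-c\|U_i-U_j\|^2/h^2)$. The denominator is at least $cn_i\exp(-C\Delta_i^2/h^2)$. Since $t_i\le2$,

$$t_i\le C\delta^{1/2}\{1+\Delta_i/h+(D_i^+/n_i)^{1/2}\}.$$

Isolated rows contribute negligibly to (A.12). For the other rows, the balls of radius $\Delta_i/2$ about $U_i$ are disjoint, so $\sum\sigma_i^2\Delta_i^d\le C\Lambda(CR_n)+o(1)$. Using $\Delta_i/h\le1+(\Delta_i/h)^d$, we obtain $\sum\kappa_i\Delta_i/h=O_p(nh^4)$ over these rows.

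Next, $E[D_i^+|U_i]\le Cnh^df_U(U_i)$ for $\|U_i\|\le CR_n$. The Cauchy–Schwarz inequality and (A.7) give $\sum_i\kappa_i(D_i^+/n_i)^{1/2}=O_p(nh^4)$. Therefore

$$\gamma_n\|\Phi(S)-\Phi(S')\|_F\le O_p(1)(\delta^{1/4}+n^{-c})$$

uniformly on $\mathcal K^2$. The left side is also at most $n^C\delta$. It is thus at most $O_p(1)\delta^\alpha$ for some fixed $\alpha>0$.

Given $\mathcal D$, the entries of $\mathbf V^\top(\Phi-\Phi')\mathbf V$ are centered Gaussian quadratic forms. Their $L^r$ norms are at most $C_r\|\Phi-\Phi'\|_F$ for every $r$. Kolmogorov's continuity criterion gives

$$\sup_{\|S-S_*\|\le\delta_n}\gamma_n\|\mathbf V^\top\{\Phi(S)-\Phi(S_*)\}\mathbf V\|=o_p(1).$$

*Step 4: a lower bound for $\Phi(S_*)$.* Take a core row $i$ with $\eta=1/2$ and a relevant neighbor $j$. By (A.1) and (A.2), $\|e_i\|$, $\|e_j\|$, and $\|U_i-U_j\|$ are at most $n^{-c}$. Hence (A.10) gives

$$\Phi_{ij}^2\ge w_{ij}^2\{\langle\varepsilon_i,\varepsilon_j\rangle^2-O(n^{-c})\}.$$

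The conditional mean of $\langle\varepsilon_i,\varepsilon_j\rangle^2$ is $\|\Gamma(U_i)\|_F^2+O(n^{-c})$. By the Efron–Stein inequality and Lemma 1(a), the sum of $w_{ij}^2\langle\varepsilon_i,\varepsilon_j\rangle^2$ over these pairs has conditional variance at most $C\|W\|_F^2$. Now (A.9), Chebyshev's inequality, and A3 give, whp,

$$\|\Phi(S_*)\|_F^2\ge ch^{-d}\Lambda_2(R_n/2)\ge cnh^4 .$$

*Step 5: the limit.* Define

$$a_n=\gamma_n\|\Phi(S_*)\|_F,\qquad G_n=-\mathbf V^\top\Phi(S_*)\mathbf V/\|\Phi(S_*)\|_F.$$

Diagonalize $\Phi(S_*)$ and recall that its trace is zero. Given $\mathcal D$, the matrix $G_n$ has the law of $\sum_k\theta_k(\xi_k\xi_k^\top-I_q)$, where the $\xi_k$ are iid $N(0,I_q)$. Here $\sum_k\theta_k^2=1$ and $\max_k|\theta_k|=O_p(\gamma_n)$. The matrices $\xi_k\xi_k^\top-I_q$ and $G$ have the same covariance, so Lyapunov's theorem gives $G_n\xrightarrow{d}G$. □

## Appendix B. Proofs of the Main Results

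**Proof of Theorem 1.** Write $\mathcal L=\mathcal B+\mathcal V$. By Lemmas 2 and 3(a),

$$\mathrm{CV}-\widehat\sigma^2-\mathcal L\prec(\mathcal L/n)^{1/2}\quad\text{uniformly over }A\succeq0.\tag{B.1}$$

By Lemma 3(c), $\mathcal L\prec h_0^4$ uniformly on the set $\{A:\mathrm{CV}(A)\le\mathrm{CV}(A_0)\}$. On this set, Lemma 3(a) and then Lemma 3(b) give

$$J\prec h_0^{-d},\qquad\tau\prec h_0^2 .\tag{B.2}$$

The set is therefore compact whp. Thus $\mathrm{CV}$ attains its minimum on every closed set of matrices containing $A_0$.

Let $\alpha_1\ge\dots\ge\alpha_p$ be the eigenvalues of such an $A$. Interlacing for $\Psi$ gives $1+\alpha_d\ge1/\tau$, while $\prod_k(1+\alpha_k)=J^2$. By (B.2),

$$h_0^{-2}\prec\alpha_k\prec h_0^{-2}\quad(k\le d),\qquad\alpha_k\prec1\quad(k>d).\tag{B.3}$$

If $P$ projects onto the leading $d$ eigenvectors, then $\|(I-P)B_0\|_F^2\le(1+\alpha_{d+1})\tau\prec h_0^2$, where $\alpha_{p+1}=0$.

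Finally, $\widetilde A=\widehat\Sigma^{1/2}\widehat A\widehat\Sigma^{1/2}$ differs from $\widehat A$ by $O_\prec(n^{-1/2}h_0^{-2})=o_p(1)$. Hence (B.2) and its consequences also hold for $\widetilde A$. The matrix $\widehat A\widehat\Sigma$ has the eigenvalues of $\widetilde A$, and its eigenvectors are those of $\widetilde A$ multiplied by $\widehat\Sigma^{-1/2}=I+O_p(n^{-1/2})$. The ratio in Step 2 of Section 2.3 is $n^{2/(d+4)+o_p(1)}$ at $k=d$ and $n^{o_p(1)}$ elsewhere. All the claims follow. □

**Proof of Theorem 2.** Call $A$ *competitive* if $\mathrm{CV}(A)\le\mathrm{CV}(S,0,0)$ for every $S\succ0$. Every minimizer subject to $\operatorname{rank}A\le k$, with $k\ge d$, is competitive.

*Localization.* Competitive matrices satisfy (B.2) and (B.3). Since $\tau<1$, their upper left block is nonsingular. By (A.4), we obtain successively $\|H\|\prec h^2$, $\|H^{-1}\|\prec h^{-2}$, $\|\Psi_{22}^{-1}\|\prec1$, $\|Q\|\prec1$, and $\|\Theta\|\prec h$. They therefore lie in $\mathcal N$ whp, for a suitable $L_n$.

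Comparing with $(S_*,0,0)$ by (B.1) and Lemma 4 gives

$$\mathfrak b(S,T,Q)+v(S)\rho(Q)\le E\|L_{S_*}g(U)\|^2+v_*+o_p(1).$$

Here the error $n^{-c}\|T\|^2$ is absorbed, because $\mathfrak b\ge c\|T\|^2/(1+L_n)^2$. The function $\rho$ equals one at zero and is strictly increasing in each eigenvalue of $Q$. By the definition of $S_*$, all competitive matrices converge uniformly to $(S_*,0,0)$ in probability. They lie in $\mathcal U$ whp if $\delta_n\to0$ slowly enough.

*Quadratic approximation.* Write $(T,Q)=\gamma_n(t,z)$. By Lemmas 5 and 6, uniformly on $\mathcal U$,

$$\begin{aligned}n\{\mathrm{CV}(S,T,Q)-\mathrm{CV}(S,0,0)\}={}&\operatorname{tr}(tMt^\top)-2\operatorname{tr}(Z_n^\top t)+\tfrac32v_*\operatorname{tr}(z^2)-a_n\operatorname{tr}(G_nz)\\&+o_p(1+\|t\|^2+\|z\|^2).\end{aligned}\tag{B.4}$$

Write $G_n=G_n^+-G_n^-$ for the decomposition into positive and negative parts. Since $\widehat A$ is competitive, (B.4) shows that $(\widehat t,\widehat z)=O_p(1)$. Strong convexity of the leading expression over $z\succeq0$ then gives

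$$\widehat t=Z_nM^{-1}+o_p(1),\qquad\widehat z=\frac{a_n}{3v_*}G_n^++o_p(1).\tag{B.5}$$

*Part (a).* Rank is not continuous, so (B.5) alone gives only a lower bound. For the upper bound, let $\Upsilon=\gamma_n^{-1}h^{-4}\nabla_Q\mathrm{CV}(\widehat A)$. Optimality over the cone $Q\succeq0$ implies $\Upsilon\succeq0$ and $\Upsilon\widehat z=0$. Hence

$$\operatorname{rank}\Upsilon+\operatorname{rank}\widehat z\le q.$$

Lemmas 5 and 6 also give

$$\Upsilon=3v_*\widehat z-a_nG_n+o_p(1)=a_nG_n^-+o_p(1).$$

Since $G$ is almost surely nonsingular, the eigenvalues of $G_n$ are bounded away from zero in probability. Thus whp $\operatorname{rank}\widehat z\ge\operatorname{rank}G_n^+$ and $\operatorname{rank}\Upsilon\ge q-\operatorname{rank}G_n^+$. It follows that $\widehat d-d=\operatorname{rank}G_n^+$ whp, which proves (a).

*Part (b).* By (B.5), $\widehat\Theta=h^2\gamma_n\widehat t=n^{-1/2}\widehat t$. The matrix $\widetilde A$ is therefore congruent to $\operatorname{diag}(\widehat H^{-1},\widehat Q)$ through a matrix $I+O_p(n^{-1/2})$. By the min–max principle, their ordered eigenvalues agree up to factors $1+o_p(1)$. Now use (B.5) and $\widehat S\xrightarrow{p}S_*$.

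*Part (c).* Write $\widetilde A=A_1+A_2$, where $A_2=\widehat\Sigma^{1/2}\operatorname{diag}(0,\widehat Q)\widehat\Sigma^{1/2}$. The range of $A_1$ is spanned by $\widehat\Sigma^{1/2}(I_d,\widehat\Theta^\top)^\top$, and its nonzero eigenvalues are of order $h^{-2}$. For unit vectors $x$ in this range, $\|A_2x\|=O_p(\gamma_nn^{-1/2})$.

The sin $\theta$ theorem (Davis and Kahan 1970) bounds the sine of the angle between this range and the leading eigenspace of $\widetilde A$ by that residual divided by the spectral gap. The angle is thus $o_p(n^{-1/2})$. Since $\widetilde d=d$ whp,

$$\sqrt n\,\widetilde\Theta=Z_nM^{-1}+o_p(1).$$

Because $V$ is independent of $(U,Y)$, the central limit theorem shows that the rows of $Z_n$ are asymptotically independent $N(0,\Omega)$. □

**Proof of Theorem 3.** (a) The minimizer defining $\mathrm{CV}_{d+j}$ is competitive, so it lies in $\mathcal U$ whp. For fixed $S$, minimize (B.4) over $t$ and over $z\succeq0$ of rank at most $j$. The value is

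$$-\operatorname{tr}(Z_nM^{-1}Z_n^\top)-\frac{a_n^2}{6v_*}\sum_{l\le j}\{\mu_l(G_n)^+\}^2+o_p(1),$$

uniformly in $S$. The leading terms do not depend on $S$. Minimizing over $S$ and subtracting consecutive values of $j$ proves (a).

(b) The event $\widehat d_F=d$ implies $\mathrm{CV}_d=\mathrm{CV}_{d+1}$. By (a), the upper limit of its probability is at most $P(\mu_1\le0)=P(\mu_1<0)$.

(c) If $\operatorname{rank}A<d$, then $\ker A$ contains a unit vector of $\mathcal S(B_0)$, so $\tau\ge1$. Lemma 3 and (B.1) give $\mathrm{CV}_{d-1}-\mathrm{CV}_d\ge n^{-\epsilon}$ whp, for every $\epsilon>0$. Hence $\widehat d_\pi\ge d$ whp.

If $n\pi_n\to\infty$, part (a) excludes every $k>d$. If instead $n\pi_n$ is bounded along a subsequence, recall that $a_n\ge c$ whp and that $\mu_1$ is unbounded above. By (a), the probability that $\mathrm{CV}_d-\mathrm{CV}_{d+1}>\pi_n$ then stays bounded away from zero along that subsequence. □
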